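\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rf}{R_{\mathrm{full}}}
\newcommand{\Rb}{R_{\mathrm{band}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Regret Constants for Adversarial Online Learning with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the model of Resler and Mansour, in which an online learner sees adversarial binary losses through random bit flips. For each of their main regret bounds we find the exact leading constant, against an adaptive adversary, as the horizon $T$ and the number of actions $K$ grow. With bandit feedback the minimax regret is asymptotically $\sqrt{KT}/\eps$ under constant noise and $(9KT^2/2)^{1/3}$ under uniform noise. Without noise our algorithm has regret at most $\sqrt{KT}$ for all $K$ and $T$, improving the bound $\sqrt{2KT}$ for the classical adversarial bandit. We also determine the minimax regret of every noise distribution up to universal constants.
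\end{abstract}

\section{Introduction}

An online learner selects one of $K$ actions in each of $T$ rounds, while an adversary assigns losses to the actions. Its \emph{regret} is the amount by which its expected loss exceeds that of the best single action. Under \emph{full information} feedback it receives a report on every action, and under \emph{bandit} feedback only on the action it took. For full information the optimal regret is known together with its constant: it is asymptotically $\sqrt{T\ln K/2}$ \citep{CL06}. For bandits the order is $\sqrt{KT}$ \citep{ACFS02,AB09}, and the best upper bound we are aware of is $\sqrt{2KT}$ \citep{LS19}.

\citet{RM19} asked what happens when the losses are binary and each report is flipped with probability $(1-\eps)/2$. The parameter $\eps$ is either constant, or drawn afresh for each action and round from a joint distribution $D$. We sharpen all of their main results to asymptotic equalities, listed in Figure~\ref{fig}.

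For \emph{constant noise} their bandit upper bound is $\frac2\eps\sqrt{KT\ln K}$, a factor of order $\sqrt{\ln K}$ above their lower bound. Combining their reduction with the best noiseless algorithms gives a leading term $\frac1\eps\sqrt{2KT}$. We give an explicit algorithm with regret at most $\frac1\eps\sqrt{KT}$, and show that the constant $1$ is optimal. To our knowledge both statements are new even for $\eps=1$.

For \emph{variable noise} with uniform marginals their upper bounds are $3(T^2\ln K)^{1/3}$ with full information and $3(KT^2\ln K)^{1/3}$ with bandit feedback. We replace these by $(3T^2\ln K)^{1/3}$ and $(9KT^2/2)^{1/3}+O(\ln T)$, and both leading terms are optimal. When the noise parameters are hidden they prove a lower bound of $T/8$ for two actions. We show that the slope is $(1-1/K)(\sqrt2-1)$. Finally, for \emph{every} $D$, with arbitrary marginals and correlations, we give the minimax regret of each setting up to universal constants.

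Our two exact bandit lower bounds use an adversary who sees the learner's past actions and feedback. All the other lower bounds ignore the learner's behavior, and all the upper bounds hold against both kinds of adversary.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Constant noise & Variable noise (uniform)\\ \hline
Full information, known noise & $\frac1\eps\sqrt{T\ln K/2}$ & $(3T^2\ln K)^{1/3}$\\ \hline
Full information, unknown noise & $\frac1\eps\sqrt{T\ln K/2}$ & $(1-\frac1K)(\sqrt2-1)T$\\ \hline
Bandit, known noise & $\frac1\eps\sqrt{KT}$ & $(\frac92KT^2)^{1/3}$\\ \hline
Bandit, unknown noise & $\frac1\eps\sqrt{KT}$ & $(1-\frac1K)(\sqrt2-1)T$\\ \hline
\end{tabular}
\caption{Minimax regret up to a factor $1+o(1)$, as $T\to\infty$ and then $K\to\infty$. As in \citet{RM19}, the last column refers to the worst $D$ with uniform marginals. The theorems give finite bounds.}\label{fig}
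\end{figure}

\subsection*{Related work}

\citet{RM19} is the closest work. Besides the model we borrow three of its ideas: constant noise only rescales the regret of the observed bits, very noisy reports may be discarded, and an adversary can hide a good action by correlating its loss with the noise level.

\citet{AB09} introduced the implicitly normalized forecaster, on which our algorithm template is based; see also \citet{ALT15}. \citet{LS19} proved the bound $\sqrt{2KT}$ nonconstructively. Extending \citet{RV16}, they track the square roots of the posterior probabilities of the best action, and our lower bounds track similar quantities. \citet{ZL19} obtained $\sqrt{2KT}+48K$ efficiently by shifting the loss estimates, and \citet{LS20} fit the estimates to the potential by optimization. These bounds, like ours, fix the comparator outside the expectation. For the realized regret, \citet{BCC26} give a lower bound of order $\sqrt{KT\ln K}$.

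Potentials that depend on the remaining time are familiar in minimax analyses of online learning \citep{RSS12,KKW20}. \citet{KK22} use them for a symmetric stochastic bandit with two arms. For general distributions we use action-dependent learning rates \citep{BDHN17} with second-order corrections \citep{CMS07,CLW21}.

Other forms of noisy feedback were studied by \citet{WMS01} for sequence prediction, by \citet{WGS15} and \citet{GUK18} for stochastic bandits, and by \citet{KNV16} for adversarial side observations. The last paper also weights reports smoothly by their reliability.

\bigskip
\noindent\textbf{Paper Organization:} Section~\ref{sec:model} gives the model and the algorithm template. Section~\ref{sec:full} treats full information, Section~\ref{sec:band} bandit feedback, and Section~\ref{sec:unk} hidden noise parameters. The proofs are in the appendices.

\section{Model}\label{sec:model}

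There are $K\ge2$ actions and $T\ge1$ rounds. The horizon and a distribution $D$ on $[0,1]^K$ are known to both players. We write $B(p)$ for the Bernoulli distribution with mean $p$.

\begin{definition}
Round $t$ of the \textbf{noisy game} proceeds as follows.
\begin{enumerate}
\item A vector $\vec\eps_t\sim D$ is drawn independently of the past.
\item The adversary, seeing $\vec\eps_t$ and all earlier rounds, chooses $\vec\ell_t\in\{0,1\}^K$. Simultaneously the learner chooses an action $I_t$. Both may randomize.
\item The reports are $c_{i,t}=\ell_{i,t}\oplus R_{i,t}$, with conditionally independent $R_{i,t}\sim B(\frac{1-\eps_{i,t}}2)$.
\end{enumerate}
\end{definition}

With \emph{full information} the learner sees all the reports, and with \emph{bandit} feedback it sees $c_{I_t,t}$. With \emph{known noise} it sees $\vec\eps_t$ before acting, and with \emph{unknown noise} it never does. The noise is known unless we say otherwise. \emph{Constant noise} means $\eps_{i,t}=\eps$ for all $i,t$. The adversary's access to $\vec\eps_t$ is the same as in the variable noise lower bounds of \citet{RM19}.

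The regret is measured on the true losses:
\[
Regret(T)=\max_k\Reg_k,\qquad \Reg_k=\E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{k,t}).
\]
Its minimax value is denoted by $\Rf$ or $\Rb$ for known noise, and by $\Rf^{u}$ or $\Rb^{u}$ for unknown noise.

\begin{algorithm}[t]
\caption{Potential Scheme}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} nonnegative convex functions $f_{i,t}$
\State \textbf{Initialization:} $\hat L_{i,0}=0$ for all $i$
\For{$t=1,\dots,T$}
\State Let $\lambda_t$ attain $U_t=\inf_\lambda\{\lambda+\sum_if_{i,t}(\lambda+\hat L_{i,t-1})\}$
\State Set $v_{i,t}=\lambda_t+\hat L_{i,t-1}$ and $q_{i,t}=-f_{i,t}'(v_{i,t})$
\State Play $I_t\sim q_t$ and receive the feedback
\State Form estimates $\hl_{i,t}$ and set $\hat L_{i,t}=\hat L_{i,t-1}+\hl_{i,t}$ for all $i$
\EndFor
\end{algorithmic}
\end{algorithm}

Our algorithms are instances of the \emph{Potential Scheme} (Algorithm~\ref{alg}). For $t\le T$, each $f_{i,t}$ is a positive multiple of either a decreasing exponential on $\mathbb R$ or a negative power on $(0,\infty)$. Functions equal $+\infty$ outside their domains. Thus $\lambda_t$ is the root of one monotone equation, which says that $\sum_iq_{i,t}=1$. When the coefficient of a power vanishes at time $T+1$, we take $f_{i,T+1}=0$ on $[0,\infty)$.

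\medskip
\noindent\textbf{Notations:} Let $\tau=T-t+1$, $x_{i,t}=\ell_{i,t}-\frac12$ and $y_{i,t}=c_{i,t}-\frac12$. Let $\E_t$ denote expectation given rounds $1,\dots,t-1$, and let $\bar x_{i,t}=\E_tx_{i,t}$. We drop indices when they are clear. Given $\vec\eps_t$ and $\vec\ell_t$, the mean of $y_{i,t}$ is $\eps_{i,t}x_{i,t}$. Hence, for any bounded function $a$,
\begin{equation}\label{eq:bias}
\big|\E_t[a(\eps_{i,t})y_{i,t}]-\bar x_{i,t}\big|\le\tfrac12\E|1-\eps_ia(\eps_i)|.
\end{equation}
For $\theta>0$ let $a_\theta(\eps)=\min\{1/\eps,\eps/\theta^2\}$ and $\Delta_\theta(\eps)=\min\{1,\theta^2/\eps^2\}$, where $1/0=\infty$. Put
\[
h_\theta(\eps)=1-\eps a_\theta+\frac{\theta^2a_\theta^2}2=\Delta_\theta-\frac{\eps^2\Delta_\theta^2}{2\theta^2}
=\begin{cases}1-\eps^2/(2\theta^2)&\eps\le\theta,\\ \theta^2/(2\eps^2)&\eps>\theta.\end{cases}
\]
We have $\eps a_\theta\le1$, $\eps\Delta_\theta\le\theta$, and
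\begin{equation}\label{eq:int}
\int_0^\infty(1-\eps a_\theta)\,d\eps=\frac{2\theta}3,\qquad
\int_0^\infty a_\theta^2\,d\eps=\frac4{3\theta},\qquad
\int_0^\infty h_\theta\,d\eps=\frac{4\theta}3.
\end{equation}

The next lemma is the usual potential argument (proof in Appendix~\ref{app:pot}).

\begin{lemma}\label{lem:pot}
Suppose that the estimates are bounded and that, for some constants $\alpha_{i,t}$ and $\beta_t$,
\begin{align}
\E_t\hl_{i,t}&\le\bar x_{i,t}+\alpha_{i,t},\tag{A}\\
\sum_i\E_t\big[f_{i,t+1}(v_{i,t}+\hl_{i,t})-f_{i,t}(v_{i,t})\big]&\le-\sum_iq_{i,t}\bar x_{i,t}+\beta_t.\tag{B}
\end{align}
Then $\Reg_k\le U_1-\inf_v\{v+f_{k,T+1}(v)\}+\sum_t(\alpha_{k,t}+\beta_t)$ for every $k$.
\end{lemma}

In each application, boundedness for fixed $K$ and $T$ is immediate by induction on $t$.

\section{Full Information Models}\label{sec:full}

\subsection{Constant and Uniform Noise}

Suppose that every marginal of $D$ is the law of one random variable $\eps$, and define
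\[
V(\theta)=\frac{\ln K}{4\theta^2}+T\,\E h_\theta(\eps),\qquad V=\inf_{\theta>0}V(\theta).
\]

\subsubsection{Algorithm}

We shrink unreliable reports instead of discarding them. Let $\eta=4\theta^2$ and $f_{i,t}(v)=e^{-\eta v}/\eta$, so that the scheme is exponential weights. With $a=a_\theta(\eps_{i,t})$ and $u=\eta a/2$, use
\[
\hl_{i,t}=a\,y_{i,t}+\frac1\eta\ln\frac{\sinh u}u,
\]
where the last term is $0$ if $u=0$. The analysis is in Appendix~\ref{app:fullup}.

\begin{theorem}\label{thm:fullup}
If the marginals of $D$ are equal, this algorithm has $Regret(T)\le V(\theta)$. Hence $\Rf\le V$.
\end{theorem}

\subsubsection{Impossibility result}

The adversary gives one action an advantage of about $\Delta_\theta(\eps)$, with $\theta$ so small that the action cannot be identified (Appendix~\ref{app:fulllow}).

\begin{theorem}\label{thm:fulllow}
Suppose that $\eps_1=\dots=\eps_K$ almost surely under $D$. For $\delta\in(0,1)$ and $T\ge\delta^{-3}\ln K$,
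\[
\Rf\ge\Big(1-2\delta-K^{-\delta/2}-\frac8{\delta^2\ln K}\Big)V.
\]
Thus $\Rf=(1+o(1))V$ as $K\to\infty$ and $T/\ln K\to\infty$, uniformly in the law of $\eps$.
\end{theorem}

For constant noise, minimizing separately over $\theta\le\eps$ and $\theta>\eps$ gives $V=\min\{T,\frac1\eps\sqrt{T\ln K/2}\}$. This upper bound also follows by running the classical algorithm on the reports, which does not require knowing $\eps$.

For uniform noise, $\E h_\theta$ is nondecreasing in $\theta$, is at most $4\theta/3$, and equals $4\theta/3-\theta^2/2$ for $\theta\le1$. Taking $\theta^3=3\ln K/(8T)$ gives $V\le(3T^2\ln K)^{1/3}$, with asymptotic equality as $T/\ln K\to\infty$.

\subsection{General distributions}

For an arbitrary $D$, let $\phi_i(\eta)=\E\min\{1,\eta/\eps_i^2\}$ and
\[
\cF=\inf_{\pi,\vec\eta}\ \max_i\Big\{\frac{\ln(e/\pi_i)}{\eta_i}+T\phi_i(\eta_i)\Big\}.
\]
Here $\pi$ ranges over positive probability vectors and $\vec\eta$ over $(0,\infty)^K$. The following is proved in Appendix~\ref{app:gen}.

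\begin{theorem}\label{thm:genfull}
For all $K$, $T$ and $D$, we have $\cF/96\le\Rf\le5\cF$.
\end{theorem}

For equal marginals $\cF=\inf_\eta\{\ln(eK)/\eta+T\phi_1(\eta)\}$, and an upper bound of this order follows from the general theorem of \citet{RM19}. Theorem~\ref{thm:genfull} shows that it is always tight, and covers unequal marginals as well.

\section{Bandit Models}\label{sec:band}

\subsection{Bandit with Constant Noise Model}

\subsubsection{Algorithm}

The standard analysis pays a variance term proportional to $\sum_i\sqrt{q_{i,t}}$ in each round and bounds this sum by $\sqrt K$. We let the potential shrink with the remaining time, at a rate that cancels the variance term for every $q_t$. Take $f_{i,t}(v)=\tau/(4v)$ and $\hl_{i,t}=v_{i,t}(\xi_{i,t}-1)$, where
\[
\xi_{i,t}=u_{i,t}+\sqrt{1-\frac1\tau+u_{i,t}^2},\qquad
u_{i,t}=\frac{y_{i,t}\one\{I_t=i\}}{q_{i,t}v_{i,t}}.
\]
The algorithm does not use $\eps$. It is analyzed in Appendix~\ref{app:constup}.

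\begin{theorem}\label{thm:constup}
For all $K$, $T$ and constant noise $\eps\in(0,1]$, this algorithm has
\[
Regret(T)\le\frac1\eps\sqrt{KT}.
\]
\end{theorem}

In the classical bandit problem a loss $\ell\in[0,1]$ can be replaced by a draw from $B(\ell)$. So the bound $\sqrt{KT}$ holds there too.

\subsubsection{Impossibility result}

The adversary plants a best action and follows the learner's posterior $w$ about it. The gap of action $i$ is about $1/(\eps\sqrt{\tau w_i})$. With this choice the cost of playing an action equals the value of the information it gives, so all choices are nearly equivalent for the learner (Appendix~\ref{app:constlow}).

\begin{theorem}\label{thm:constlow}
For constant noise $\eps\in(0,1]$, $\delta\in(0,\frac1{10}]$ and $K\ge\delta^{-6}$,
\[
\Rb\ge(1-7\delta)\frac{\sqrt{KT}}\eps-\frac K{\delta\eps^2}.
\]
Thus $\Rb=(1+o(1))\sqrt{KT}/\eps$ as $K\to\infty$ and $\eps^2T/K\to\infty$.
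\end{theorem}

\subsection{Bandit with Variable Noise Model}

\subsubsection{Algorithm}

Uniform noise calls for a different power, and for a shrinkage level that depends on the action. Take $f_{i,t}(v)=2\tau^2/(3v^2)$ and $\hl_{i,t}=v_{i,t}(\gamma_t\xi_{i,t}-1)$, where $\gamma_t=(1+\frac{17}{36\tau})^{-1}$ and
\[
\xi_{i,t}=1+u_{i,t}+\frac23u_{i,t}^2,\qquad
u_{i,t}=\frac{a_{\theta_{i,t}}(\eps_{i,t})\,y_{i,t}\one\{I_t=i\}}{q_{i,t}v_{i,t}},\qquad
\theta_{i,t}=\frac{3v_{i,t}}{4\tau}.
\]
Only the noise parameter of the played action is used, and only after the play. The analysis is in Appendix~\ref{app:unifup}.

\begin{theorem}\label{thm:unifup}
For all $K$, $T$ and every $D$ with marginals uniform on $[0,1]$, this algorithm has
\[
Regret(T)\le\Big(\frac92KT^2\Big)^{1/3}+\frac54\ln(eT).
\]
\end{theorem}

\subsubsection{Impossibility result}

The adversary uses rounds in which exactly one action is very noisy. It sets the losses of the other actions so that the learner is again nearly indifferent (Appendix~\ref{app:uniflow}).

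\begin{theorem}\label{thm:uniflow}
Let $D$ be uniform on $[0,1]^K$. For $\delta\in(0,\frac1{10}]$ and $K\ge\delta^{-6}$,
\[
\Rb\ge(1-8\delta)\Big(\frac92KT^2\Big)^{1/3}-\frac{2K^3}{\delta^4}.
\]
Thus $\Rb=(1+o(1))(\frac92KT^2)^{1/3}$ as $K\to\infty$ and $T/K^4\to\infty$.
\end{theorem}

\subsection{General distributions}

The bandit counterpart of $\cF$ is
\[
\cB=\inf_{\vec\eta}\Big\{\sum_i\frac1{\eta_i}+T\max_i\phi_i(\eta_i)\Big\}.
\]

\begin{theorem}\label{thm:genband}
For all $K$, $T$ and $D$, we have $\cB/96\le\Rb\le8\cB$.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. Under either feedback, then, correlations between the noise parameters change the regret by at most a constant factor. We evaluate two examples in Appendix~\ref{app:ex}.

\begin{corollary}\label{cor:ex}
(i) If $D$ is a point mass with $0<\eps_1\le\dots\le\eps_K$, then
\[
\Rf=\Theta\Big(\min\Big\{T,\max_i\frac{\sqrt{T\ln(ei)}}{\eps_i}\Big\}\Big),\qquad
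\Rb=\Theta\Big(\min\Big\{T,\Big(T\sum_i\eps_i^{-2}\Big)^{1/2}\Big\}\Big).
\]
(ii) Suppose that every marginal has distribution function $\theta^\alpha$ on $[0,1]$, with $\alpha>0$. Let $n=\ln(eK)$ for full information and $n=K$ for bandits, and let $T\ge n$. Up to factors depending only on $\alpha$, the minimax regret is $T^{2/(2+\alpha)}n^{\alpha/(2+\alpha)}$ if $\alpha<2$, $\sqrt{Tn\ln(eT/n)}$ if $\alpha=2$, and $\sqrt{Tn}$ if $\alpha>2$.
\end{corollary}

\section{Importance of knowing the Noise}\label{sec:unk}

Let $\rho_i=\min_{a\ge0}\E|1-a\eps_i|$ and $\rho=\max_i\rho_i$. The number $\rho_i$ measures how well one fixed rescaling can undo the noise of action $i$. Hiding the noise parameters adds a term of order $\rho T$ (Appendix~\ref{app:gen}).

\begin{theorem}\label{thm:genunk}
For all $K$, $T$ and $D$,
\[
\max\Big\{\frac\cF{96},\frac{\rho T}4\Big\}\le\Rf^u\le5\cF+\rho T,\qquad
\max\Big\{\frac\cB{96},\frac{\rho T}4\Big\}\le\Rb^u\le8\cB+\rho T.
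\]
\end{theorem}

For independent, identically distributed coordinates we find the exact slope (Appendix~\ref{app:slope}).

\begin{theorem}\label{thm:slope}
If every marginal of $D$ is the law of $\eps$ and $\E\eps>0$, then
\[
\Rf^u\le\Rb^u\le\Big(1-\frac1K\Big)\rho T+\frac8{\E\eps}\sqrt{KT\ln K}.
\]
If the coordinates are also independent, then $\Rf^u\ge(1-\frac1K)\rho T$. For uniform marginals $\rho=\sqrt2-1$.
\end{theorem}

\section{Discussion}

We found the leading constants of the minimax regret under constant and uniform noise, and its order under every noise distribution.

Two questions about the bandit constants remain open. The first is whether they are smaller against an adversary who cannot see the learner's past play. Theorem~\ref{thm:genband} applies to such an adversary, so the order does not change. The second concerns uniform noise with $K\le T=O(K^4)$, where we know that the order is $(KT^2)^{1/3}$ but do not know the constant.

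\appendix

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Define $U_{T+1}$ by the formula in the scheme. Substituting $\lambda_t$ into the infimum for $U_{t+1}$ gives
\[
U_{t+1}-U_t\le\sum_i\big[f_{i,t+1}(v_{i,t}+\hl_{i,t})-f_{i,t}(v_{i,t})\big].
\]
Given the past, $I_t$ is independent of $(\vec\eps_t,\vec\ell_t,\vec c_t)$. So (B) yields $\E U_{T+1}\le U_1-\E\sum_tx_{I_t,t}+\sum_t\beta_t$. Since the potentials are nonnegative, $U_{T+1}\ge\inf_v\{v+f_{k,T+1}(v)\}-\hat L_{k,T}$. By (A), $\E\hat L_{k,T}\le\E\sum_tx_{k,t}+\sum_t\alpha_{k,t}$. The three inequalities give the claim. \qed

\section{Proof of Theorem~\ref{thm:fullup}}\label{app:fullup}

We use $\ln(\sinh u/u)\le u^2/6$ and $u\coth u\le1+u^2/3$. The first inequality and \eqref{eq:bias} give (A) with $\alpha=\E[\frac12(1-\eps a)+\eta a^2/24]$. Since $2y=\pm1$,
\[
e^{-\eta\hl}=\frac u{\sinh u}(\cosh u-2y\sinh u)\le1+\frac{u^2}3-\eta ay.
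\]
Thus $f(v+\hl)-f(v)\le q(-ay+\eta a^2/12)$, and (B) holds with $\beta=\E[\frac12(1-\eps a)+\eta a^2/12]$. Now $\alpha+\beta=\E h_\theta$, $U_1=(1+\ln K)/\eta$ and $\inf_v\{v+f(v)\}=1/\eta$. Lemma~\ref{lem:pot} gives the bound $V(\theta)$. \qed

\section{Proof of Theorem~\ref{thm:fulllow}}\label{app:fulllow}

We first describe a family of adversaries, in the manner of \citet{ACFS02}, that also serves in later proofs. Fix a learner, and let $H_t$ be its actions and observations through round $t$. Choose \emph{gaps} $g_{i,t}\in[0,1]$ and \emph{means} $m_{i,t}\in[0,1]$ as functions of $(H_{t-1},\vec\eps_t)$. We take $m_{i,t}=(1+g_{i,t})/2$, except for actions with zero gap in Appendix~\ref{app:uniflow}.

Adversary $0$ draws the losses $\ell_{i,t}\sim B(m_{i,t})$ independently. Adversary $k$ does the same, but lowers the mean of action $k$ by $g_{k,t}$. Let $P_0,P_k$ be the resulting laws of $H_T$, and $\E^0,\E^k$ the expectations.

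With $d=\eps_{k,t}g_{k,t}$, the report on action $k$ is $B(\frac{1+d}2)$ under $P_0$ and $B(\frac{1-d}2)$ under $P_k$. All other conditional laws agree. Observing this report changes $\ln(dP_k/dP_0)$ by $\pm2\artanh d$. Its divergence, in either direction, is
\begin{equation}\label{eq:kl}
2d\artanh d\le\frac{2d^2}{1-d^2}.
\end{equation}
When $g_{k,t}=g_k(\eps_{k,t})$ for a fixed function $g_k$ with positive mean, define
\begin{equation}\label{eq:G}
G_k=\frac1{T\,\E g_k(\eps_k)}\sum_t\E\big[g_{k,t}\one\{I_t=k\}\mid H_{t-1}\big]\in[0,1].
\end{equation}
This is the same function of $H_T$ under every adversary.

We now prove the theorem. The function $J(\theta)=2T\,\E[\eps^2\Delta_\theta^2]$ is continuous and tends to $0$ as $\theta\to0$. Take the largest $\theta\le\sqrt\delta$ with $J(\theta)\le\ln K$, and let $r=T\,\E\Delta_\theta$. Then
\[
V\le V(\theta)=r+\frac{\ln K-J(\theta)}{4\theta^2}\le(1+\delta)r.
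\]
Indeed, if $\theta<\sqrt\delta$ the fraction is zero. If $\theta=\sqrt\delta$ it is at most $\delta^2T$, while $r\ge\delta T$.

Give every action the gap $(1-\delta)\Delta_\theta(\eps_{i,t})$, so that $d^2\le\delta$. The gaps in a round are equal. Hence $\sum_kG_k=1$, and against adversary $k$ we have $\Reg_k=(1-\delta)r(1-\E^kG_k)$.

Under $P_k$, the variable $\Lambda_k=\ln(dP_k/dP_0)$ is a sum of $T$ independent terms. By \eqref{eq:kl} its mean is at most $(1-\delta)\ln K$ and its variance is at most $2\ln K$. Split on the event $\Lambda_k\le(1-\delta/2)\ln K$ and apply Chebyshev's inequality:
\[
\E^kG_k\le K^{1-\delta/2}\,\E^0G_k+\frac8{\delta^2\ln K}.
\]
Some $k$ has $\E^0G_k\le1/K$. Since $(1-\delta)/(1+\delta)\ge1-2\delta$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:constup}}\label{app:constup}

First let $\eps=1$, so that $y=x$. Fix $i$ and $t$. Here $q=\tau/(4v^2)=f_t(v)/v$, and therefore
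\[
\E_tu=\frac{\bar x}v,\qquad \E_tu^2=\frac1{4qv^2}=\frac1\tau.
\]
Let $s=\sqrt{1-1/\tau+u^2}$. By Jensen's inequality $\E_ts\le1$. Since $\xi=s+u$,
\[
\E_t\hl=v(\E_ts+\E_tu-1)\le\bar x.
\]
Both $s+u$ and $s-u$ are nonnegative, and their product is $1-1/\tau$. For $\tau>1$ this gives $f_{t+1}(v\xi)=f_t(v)(s-u)$. For $\tau=1$ we have $f_{t+1}(v\xi)=0\le f_t(v)(s-u)$. In both cases
\[
\E_tf_{t+1}(v+\hl)\le f_t(v)\Big(1-\frac{\bar x}v\Big)=f_t(v)-q\bar x.
\]
So (A) and (B) hold with $\alpha=\beta=0$, and Lemma~\ref{lem:pot} gives
\[
\Reg_k\le U_1=\min_{\lambda>0}\Big\{\lambda+\frac{KT}{4\lambda}\Big\}=\sqrt{KT}.
\]
For general $\eps$, regard the reports $\vec c_t$ as the losses of a noiseless game. Since $\E_ty_{i,t}=\eps\bar x_{i,t}$, we obtain $\eps\,\Reg_k=\E\sum_t(c_{I_t,t}-c_{k,t})\le\sqrt{KT}$. \qed

\section{Proof of Theorem~\ref{thm:constlow}}\label{app:constlow}

We use the adversaries of Appendix~\ref{app:fulllow}, with gaps that depend on
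\[
w_{i,t}=\frac1K\,\frac{dP_i}{dP_0}(H_{t-1}),\qquad W_t=\sum_iw_{i,t}.
\]
This is a recursive definition, since $w_{i,t}$ involves only earlier gaps. Under $P_0$ each $w_i$ is a martingale starting at $1/K$. In round $t$ only $w_{I_t}$ changes. It is multiplied by $\frac{1\mp d}{1\pm d}$ with probability $\frac{1\pm d}2$, where $d=\eps_{I_t,t}g_{I_t,t}$.

The law of $(\vec\eps_t,I_t)$ given $H_{t-1}$ does not depend on the adversary. Averaging $\Reg_k$ against adversary $k$ over $k$, and changing measure, gives
\begin{equation}\label{eq:bayes}
\sup_{\text{adversaries}}Regret(T)\ge\E^0\sum_t\Gamma_t,\qquad
\Gamma_t=\sum_{k\ne I_t}w_{k,t}\,(m_{I_t,t}-m_{k,t}+g_{k,t}).
\end{equation}

Fix $C,M>0$ and $p\in\{\frac12,\frac23\}$, and let $\psi_{i,t}=C(\tau w_{i,t})^p$. Action $i$ is \emph{frozen} from the first time $t$ at which
\[
\text{(a) }\psi_{i,t}<M,\qquad\text{or (b) }w_{i,t}>\delta^3,\qquad\text{or (c) }W_t<1-\delta.
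\]
Before that it is \emph{live}. A frozen action has gap zero, so its $w_i$ stays constant, and we also hold $\psi_i$ at its value at the time of freezing. Every action is frozen by time $T+1$, when $\tau=0$. Let $\Psi_t=\sum_i\psi_{i,t}$, so that $\Psi_1=CT^pK^{1-p}$.

\begin{lemma}\label{lem:freeze}
If $K\ge\delta^{-6}$ and always $d\le\frac12$, then $\E^0\Psi_{T+1}\le KM+4\delta\Psi_1$.
\end{lemma}

\begin{proof}
Actions frozen by (a) contribute at most $KM$.

An action frozen by (b) has $\psi_{i,T+1}\le CT^p\delta^{3(p-1)}w_{i,T+1}$. Since $\E^0W_{T+1}=1$, these actions contribute at most $\Psi_1(K\delta^3)^{p-1}\le\delta\Psi_1$ in expectation.

For (c), note that one step multiplies $w_i$ by at most $3$, so $w_i\le3\delta^3$ throughout. The martingales $w_i$ never move together, so they are uncorrelated. Hence the variance of $W_{T+1}$ is at most $\sum_i\E^0w_{i,T+1}^2\le3\delta^3$. If (c) ever holds, all actions are frozen from then on and $W_{T+1}<1-\delta$. By Chebyshev's inequality this has probability at most $3\delta$. On this event, concavity gives $\Psi_{T+1}\le CT^pK^{1-p}W_{T+1}^p\le\Psi_1$.
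\end{proof}

For the theorem take $p=\frac12$, $C=1/\eps$ and $M=1/(\delta\eps^2)$. Give each live action the gap $g_i=1/(\eps^2\psi_i)\le\delta$. With $d_i=\eps g_i$, a live action satisfies
\[
d_i^2=\frac1{\tau w_i},\qquad \psi_id_i^2=g_i,\qquad \frac{\psi_i}\tau=w_ig_i,\qquad \frac1\tau\le d_i^2\le\delta.
\]
Condition on $H_{t-1}$ and on $I_t=j$. Under $P_0$, the expected next value of a live $\psi_i$ is
\[
\psi_i\sqrt{1-1/\tau}\,\sqrt{1-d_i^2\one\{i=j\}}.
\]
For $s,s'\in[0,1]$ we have $1-ss'\le(1-s)+(1-s')$ and $1-\sqrt{1-s}\le s(1+s)/2$. Therefore
\[
\E^0[\Psi_t-\Psi_{t+1}\mid H_{t-1},I_t=j]\le\frac{1+\delta}2\Big(g_j+\sum_kw_kg_k\Big).
\]
On the other hand,
\[
\Gamma_t=\frac12\Big((W_t-2w_j)g_j+\sum_kw_kg_k\Big)\ge\frac{1-2\delta}2\Big(g_j+\sum_kw_kg_k\Big),
\]
because either $g_j=0$, or $j$ is live and $W_t-2w_j\ge1-\delta-2\delta^3$. Summing over $t$ and applying Lemma~\ref{lem:freeze},
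\[
\E^0\sum_t\Gamma_t\ge\frac{1-2\delta}{1+\delta}\big((1-4\delta)\Psi_1-KM\big)\ge(1-7\delta)\Psi_1-KM.
\]
Since $\Psi_1=\sqrt{KT}/\eps$, the theorem follows from \eqref{eq:bayes}. \qed

\section{Proof of Theorem~\ref{thm:unifup}}\label{app:unifup}

For every real $u$, the number $\xi=1+u+\frac23u^2$ is positive and
\[
\xi^2\Big(1-2u+\frac53u^2\Big)=1+u^4\Big(\frac53+\frac43u+\frac{20}{27}u^2\Big)\ge1,
\]
since the last quadratic has negative discriminant. Thus $\xi^{-2}\le1-2u+\frac53u^2$.

Fix $i$ and $t$. Here $q=2f_t(v)/v=4\tau^2/(3v^3)$, so $\theta qv^2=\tau$. By \eqref{eq:bias} and \eqref{eq:int},
\[
\Big|\E_tu-\frac{\bar x}v\Big|\le\frac\theta{3v}=\frac1{4\tau},\qquad
\E_tu^2=\frac{\E_ta_\theta^2}{4qv^2}\le\frac1{3\tau}.
\]
Consequently
\[
\E_t\xi\le1+\frac{17}{36\tau}+\frac{\bar x}v,\qquad
\E_t\xi^{-2}\le1+\frac{19}{18\tau}-\frac{2\bar x}v.
\]
As $|\bar x|\le\frac12$, the first bound gives $\E_t\hl\le\gamma_t\bar x\le\bar x+\frac1{4\tau}$. This is (A) with $\alpha_{i,t}=\frac1{4\tau}$.

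Let $\kappa=(1-1/\tau)^2\gamma_t^{-2}$. Then $\kappa\ge1-2/\tau$, and
\[
\kappa\Big(1+\frac{19}{18\tau}\Big)\le\exp\Big(-\frac2\tau+\frac{17}{18\tau}+\frac{19}{18\tau}\Big)=1.
\]
Since $f_{t+1}(v+\hl)=\kappa f_t(v)\xi^{-2}$, the second bound gives
\[
\E_tf_{t+1}(v+\hl)\le f_t(v)-\kappa q\bar x\le f_t(v)-q\bar x+q/\tau.
\]
Summing over $i$ gives (B) with $\beta_t=1/\tau$. Finally, $\sum_t1/\tau\le\ln(eT)$ and
\[
U_1=\min_{\lambda>0}\Big\{\lambda+\frac{2KT^2}{3\lambda^2}\Big\}=\Big(\frac92KT^2\Big)^{1/3}.
\]
Lemma~\ref{lem:pot} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:uniflow}}\label{app:uniflow}

Use the construction of Appendix~\ref{app:constlow} with $p=\frac23$, $C=(9/2)^{1/3}$ and $M=2K^2/\delta^4$. For a live action let $\theta_i=\sqrt{9/(8\psi_i)}\le\delta^2/K$. Since $\psi_i^{3/2}=3\tau w_i/\sqrt2$,
\begin{equation}\label{eq:balance}
\frac43\theta_iw_i=\frac{2\psi_i}{3\tau}.
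\end{equation}
In particular $1/\tau=2\theta_iw_i/\psi_i\le\delta$ while some action is live.

Call a live action $j$ \emph{active} in round $t$ if $\delta\theta_j\le\eps_{j,t}\le\theta_j/\delta$ and $\eps_{i,t}>\delta/K$ for all $i\ne j$. Since $\theta_j/\delta\le\delta/K$, at most one action is active. If none is, all gaps are zero and all means are $\frac12$. If $j$ is active, set
\[
g_j=\Delta_{\theta_j}(\eps_{j,t}),\qquad m_j=\frac{1+g_j}2,\qquad d=\eps_{j,t}g_j,\qquad
\chi=\frac{d^2}{2\theta_j^2}=\frac49\psi_jd^2,
\]
and give every other action gap zero and mean $m_j-\chi$. We have $d\le\theta_j\le\delta$ and $\delta^2g_j/2\le\chi\le g_j/2$, so all means lie in $[0,1]$. Let $X_t=\chi$ if the learner plays an active action, and $X_t=0$ otherwise. Put
\[
Q_t=\E^0[X_t\mid H_{t-1}]+\sum_{i\text{ live}}\frac{2\psi_i}{3\tau}.
\]

We first bound the regret of the round from below. If no action is active then $\Gamma_t=0$. If $j$ is active then $w_jg_j\le2\delta\chi$, and
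\[
\Gamma_t=w_j(g_j-\chi)+\one\{I_t=j\}(W_t\chi-w_jg_j)\ge w_jh_{\theta_j}(\eps_{j,t})+(1-3\delta)X_t.
\]
By independence of the coordinates and \eqref{eq:int}, each live $j$ satisfies
\[
\E^0\big[h_{\theta_j}(\eps_{j,t})\one\{j\text{ active}\}\mid H_{t-1}\big]
=\Big(1-\frac\delta K\Big)^{K-1}\int_{\delta\theta_j}^{\theta_j/\delta}h_{\theta_j}\,d\eps
\ge(1-\delta)\Big(\frac43-\frac{3\delta}2\Big)\theta_j.
\]
The last expression is at least $(1-3\delta)\frac43\theta_j$. With \eqref{eq:balance} we get $\E^0[\Gamma_t\mid H_{t-1}]\ge(1-3\delta)Q_t$.

Next we bound the decrease of $\Psi$ from above. The passage of one round multiplies each live $\psi_i$ by $(1-1/\tau)^{2/3}\ge1-(1+\delta)\frac2{3\tau}$. Playing an active $j$ multiplies $w_j^{2/3}$ by a factor whose mean under $P_0$ is at most $1$ and equals
\[
\sqrt{1-d^2}\,\cosh\Big(\frac{\artanh d}3\Big)
\ge\Big(1-\frac{d^2}2-\frac{d^4}2\Big)\Big(1+\frac{d^2}{18}\Big)
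\ge1-\frac49d^2-d^4\ge1-(1+\delta)\frac\chi{\psi_j}.
\]
Playing any other action changes no $w_i$. Hence $\E^0[\Psi_t-\Psi_{t+1}\mid H_{t-1}]\le(1+\delta)Q_t$.

Summing over $t$ and applying Lemma~\ref{lem:freeze},
\[
\E^0\sum_t\Gamma_t\ge\frac{1-3\delta}{1+\delta}\big((1-4\delta)\Psi_1-KM\big)\ge(1-8\delta)\Psi_1-KM.
\]
Since $\Psi_1=(\frac92KT^2)^{1/3}$, the theorem follows from \eqref{eq:bayes}. \qed

\section{Proof of Theorems~\ref{thm:genfull}, \ref{thm:genband} and \ref{thm:genunk}}\label{app:gen}

\begin{lemma}\label{lem:med}
If $\E\eps_i>0$, there are $\mu_i\in[\frac12\E\eps_i,1]$ and $s_i:[0,1]\to[-1,1]$ such that
\[
\E[\eps_is_i(\eps_i)]=0,\qquad \E s_i(\eps_i)=\E|1-\eps_i/\mu_i|=\rho_i,\qquad \Pr[\eps_i\le\mu_i]\ge\tfrac12.
\]
\end{lemma}

\begin{proof}
Drop the index. Choose $\mu\le1$ with $\E[\eps\one\{\eps<\mu\}]\le\frac12\E\eps\le\E[\eps\one\{\eps\le\mu\}]$. Then $\mu\Pr[\eps\le\mu]\ge\frac12\E\eps\ge\mu\Pr[\eps>\mu]$, which gives both inequalities. Let $s=1$ below $\mu$ and $s=-1$ above $\mu$, and choose $s(\mu)\in[-1,1]$ so that $\E[\eps s]=0$. For every $a$ we have $\E s=\E[(1-a\eps)s]\le\E|1-a\eps|$, with equality at $a=1/\mu$.
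\end{proof}

If $\eps_i=0$ almost surely then $\rho_i=1$, and we set $\mu_i=0$ and $s_i=1$.

\paragraph{Estimates.} Fix $\vec\eta$. If some $\eta_i\ge1$, the objectives defining $\cF$ and $\cB$ are at least $T$, and any learner suffices. So assume that all $\eta_i<1$. For known noise let $\sigma=\eps_{i,t}$ and $\rho_i'=0$. For unknown noise let $\sigma=\mu_i$ and $\rho_i'=\rho_i$. Define
\[
(a,b)=\begin{cases}(1/\sigma,\ \rho_i'/2)&\sigma^2>\eta_i,\\(0,\ 1/2)&\sigma^2\le\eta_i,\end{cases}
\qquad n=\max\{a,1\},\qquad \zeta=\min\{1,\eta_i/\sigma^2\}.
\]
Then $\eta_in\le\eta_in^2\le\zeta\le1$. Also $\bar\zeta_i:=\E\zeta\le2\phi_i(\eta_i)$, using $\Pr[\eps_i\le\mu_i]\ge\frac12$ for unknown noise. The estimate $\hat x=ay+b$ satisfies $|\hat x|\le n$ and
\begin{equation}\label{eq:pess}
\bar x\le\E_t\hat x\le\bar x+\bar\zeta_i+\rho_i'.
\end{equation}
Indeed, a discarded report is replaced by $\frac12$, which exceeds $x$ by between $0$ and $1=\zeta$. For a retained report, $ay$ is unbiased if the noise is known, and otherwise has bias at most $\rho_i/2$ by \eqref{eq:bias}.

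\paragraph{Full information upper bound.} Fix $\pi$, and take
\[
f_i(v)=\frac{2\pi_i}{\eta_i}e^{-\eta_iv/2},\qquad \hl=-\frac2{\eta_i}\ln\Big(1-\frac{\eta_i\hat x}2\Big).
\]
Then $f_i(v+\hl)-f_i(v)=-q\hat x$, so (B) holds with $\beta=0$. Since $-\ln(1-s)\le s+s^2$ for $|s|\le\frac12$, we have $\hl\le\hat x+\zeta/2$. So (A) holds with $\alpha_i=3\phi_i(\eta_i)+\rho_i'$. Moreover $U_1\le\sum_i2\pi_i/\eta_i$ and $\inf_v\{v+f_k(v)\}=2(1+\ln\pi_k)/\eta_k$. Hence
\[
\Reg_k\le\max_i\frac2{\eta_i}+\frac{2\ln(1/\pi_k)}{\eta_k}+3T\phi_k(\eta_k)+T\rho_k'.
\]
The first three terms sum to at most five times the objective defining $\cF$.

\paragraph{Bandit upper bound.} Let $S=\sum_i1/\eta_i$ and $\pi_i=1/(S\eta_i)$, and take
\[
f_i(v)=\frac{16S}{\eta_iv},\qquad \hl=\frac{a\,c_{i,t}\one\{I_t=i\}}q+\Big(b-\frac a2+\zeta\Big).
\]
Then $\E_t\hl=\E_t\hat x+\bar\zeta_i$, so (A) holds with $\alpha_i=4\phi_i(\eta_i)+\rho_i'$. From $q=-f_i'(v)$ we get $1/v=\frac14\eta_i\sqrt{q\pi_i}$. Hence $\hl\ge-a/2\ge-v/2$, and
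\[
f_i(v+\hl)-f_i(v)=-q\hl+\frac{q\hl^2}{v+\hl}\le-q\hl+\frac{2q\hl^2}v.
\]
For a retained report $a\ge1$ and $|b-a/2+\zeta|\le a$. For a discarded one $\hl=\frac32$. Thus $q\,\E_t\hl^2\le4\E n^2$, and
\[
\frac{2q\,\E_t\hl^2}v\le2\sqrt{q\pi_i}\,\bar\zeta_i\le(q+\pi_i)\bar\zeta_i.
\]
With \eqref{eq:pess} this gives (B) with $\beta=\sum_i\pi_i\bar\zeta_i$. Since $U_1=8S$ and $\inf_v\{v+f_k(v)\}\ge0$,
\[
\Reg_k\le8S+6T\max_i\phi_i(\eta_i)+T\rho_k'.
\]
Optimizing the parameters proves all the upper bounds.

\paragraph{Lower bounds for known noise.} Let $r=\cF/2$ or $r=\cB/2$, according to the feedback. Letting all $\eta_i\to\infty$ shows that $r\le T/2$, and we may assume $r>0$. Suppose that a learner has regret less than $r/48$ against every adversary.

For each $i$ we choose $\eta_i\ge0$ and $\Delta_i:[0,1]\to[0,1]$ with
\[
T\,\E\Delta_i(\eps_i)=r,\qquad \eps^2\Delta_i(\eps)\le\eta_i.
\]
If $T\Pr[\eps_i=0]\ge r$, take $\eta_i=0$ and a multiple of $\one\{\eps=0\}$. Otherwise continuity gives $\eta_i>0$ with $T\phi_i(\eta_i)=r$, and we take $\Delta_i(\eps)=\min\{1,\eta_i/\eps^2\}$.

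Use the adversaries of Appendix~\ref{app:fulllow} with gaps $\Delta_i/6$, and $G_k$ from \eqref{eq:G}. By \eqref{eq:kl}, a report on action $k$ contributes at most $\eta_k\Delta_k/16$ to the divergence between $P_0$ and $P_k$. Against adversary $k$ the regret is at least $\frac r{12}(1-\E^kG_k)$. Against adversary $0$ it is $\frac r{12}(\sum_i\E^0G_i-1)$. Therefore
\begin{equation}\label{eq:two}
\E^kG_k>\tfrac34\ \text{ for all }k,\qquad \sum_i\E^0G_i\le2.
\end{equation}

We claim that $r\eta_k>8$ for every $k$. To see this, temporarily set all gaps except that of $k$ to zero. We still have $\E^kG_k>\frac34$. Against adversary $0$ the regret to any other action is now $\frac r{12}\E^0G_k$, so $\E^0G_k<\frac14$. The total variation distance thus exceeds $\frac12$, and Pinsker's inequality gives $r\eta_k/16\ge\KL(P_0\|P_k)>\frac12$. In particular $\eta_k>0$ and $T\phi_k(\eta_k)=r$ for all $k$. We now restore the gaps.

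With bandit feedback, $2r=\cB\le\sum_i1/\eta_i+r$. By \eqref{eq:two}, some $k$ has $\E^0G_k\le2/(r\eta_k)<\frac14$. Action $k$ is observed only when played, so $\KL(P_0\|P_k)\le r\eta_k\E^0G_k/16\le\frac18$. Pinsker's inequality gives $\E^kG_k\le\frac12$, contradicting \eqref{eq:two}.

With full information, $\sum_ie^{-r\eta_i/2}>1$. Otherwise we could choose $\pi_i\ge e^{-r\eta_i/2}$ and obtain $\cF\le r/8+r/2+r<2r$. By \eqref{eq:two}, some $k$ has $\E^0G_k\le2e^{-r\eta_k/2}$. Data processing, applied to a coin with bias $G_k$, gives
\[
\frac{r\eta_k}{16}\ge\KL(P_k\|P_0)\ge\E^kG_k\,\ln\frac1{\E^0G_k}-\ln2\ge\frac34\Big(\frac{r\eta_k}2-\ln2\Big)-\ln2.
\]
This forces $r\eta_k<4$, a contradiction.

\paragraph{Lower bounds for unknown noise.} The preceding bounds still apply, since the learner has less information. For the remaining term fix $i$. Consider two adversaries who give $x_{i,t}$ the conditional mean $\pm\frac12s_i(\eps_{i,t})$ and make all other losses independent fair bits. By Lemma~\ref{lem:med}, the reports are independent fair bits under both. So the expected number $N$ of plays of $i$ is the same, and $I_t$ is independent of $\vec\ell_t$. The two regrets are $\rho_iN/2$ and $\rho_i(T-N)/2$, and one of them is at least $\rho_iT/4$. \qed

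\section{Proof of Corollary~\ref{cor:ex}}\label{app:ex}

(i) Optimizing each $\eta_i$ gives $\cF=\inf_\pi\max_i\min\{T,2\sqrt{T\ln(e/\pi_i)}/\eps_i\}$. For the upper bound choose $\pi_i\ge1/(2i^2)$. For the lower bound note that, for each $i$, some $j\le i$ has $\pi_j\le1/i$.

In the objective for $\cB$ let $r=T\max_i\phi_i(\eta_i)$. Given $r<T$, the best choice is $\eta_i=r\eps_i^2/T$. Optimizing over $r$ gives $\cB=\min\{T,2(T\sum_i\eps_i^{-2})^{1/2}\}$.

(ii) For equal marginals both quantities equal $\inf_\eta\{n/\eta+T\phi_1(\eta)\}$. For $\eta\le1$,
\[
\phi_1(\eta)=\eta^{\alpha/2}+\alpha\eta\int_{\sqrt\eta}^1\eps^{\alpha-3}\,d\eps.
\]
This has order $\eta^{\alpha/2}$, $\eta\ln(e/\eta)$ and $\eta$ in the three cases. Balancing it against $n/(T\eta)$ gives the claim. \qed

\section{Proof of Theorem~\ref{thm:slope}}\label{app:slope}

Take $\mu$ and $s$ from Lemma~\ref{lem:med}. Run exponential weights with rate $\eta$ on the nonnegative estimates
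\[
\hl_{i,t}=\frac{c_{i,t}\one\{I_t=i\}}{\mu q_{i,t}}+\rho q_{i,t}.
\]
The standard bound for nonnegative estimates (see, e.g., \citealp{RM19}) is
\[
\sum_t\sum_iq_{i,t}(\hl_{i,t}-\hl_{k,t})\le\frac{\ln K}\eta+\eta\sum_t\sum_iq_{i,t}\hl_{i,t}^2.
\]
Here $\E_t\sum_iq_i\hl_i^2\le2K/\mu^2+2\le4K/\mu^2$. With the best $\eta$, the right side has expectation at most $4\sqrt{KT\ln K}/\mu\le8\sqrt{KT\ln K}/\E\eps$.

By \eqref{eq:bias}, $\E_t\hl_i=\frac1{2\mu}+\bar x_i+\rho q_i+e_i$ with $|e_i|\le\rho/2$. Since $|\sum_iq_i(e_i-e_k)|\le\rho(1-q_k)$,
\[
\sum_iq_i(\bar x_i-\bar x_k)\le\E_t\sum_iq_i(\hl_i-\hl_k)-\rho\sum_iq_i^2+\rho q_k+\rho(1-q_k).
\]
The last three terms sum to at most $\rho(1-1/K)$. Summing over $t$ proves the upper bound.

For the lower bound, adversary $k$ draws the losses independently given $\vec\eps_t$. It gives $x_{k,t}$ the conditional mean $-\frac12s(\eps_{k,t})$, and every other $x_{i,t}$ the conditional mean $\frac12s(\eps_{i,t})$. The coordinates of $D$ are independent and $\E[\eps s]=0$, so all reports are independent fair bits. Hence the law of $I_t$ does not depend on $k$, and $\Reg_k=\rho\sum_t\Pr[I_t\ne k]$. The average over $k$ is $(1-1/K)\rho T$.

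For the uniform law $\mu=1/\sqrt2$, and $\rho=\E s=2\mu-1=\sqrt2-1$. \qed

\end{document}
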